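# Likelihood Bounds for General Discrete Paths: An ELBO-Optimal Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching lets the user choose any probability path and any velocity that generates it, and each such pair comes with an evidence lower bound (ELBO). We ask how close this bound can come to the likelihood of a perfectly trained model when the velocity is chosen as well as possible. We give an exact dual formula for the smallest gap and determine its size for the paths of Shaul et al. (2025). On kinetic optimal mixture paths the usual bound can inflate perplexity by a factor approaching $e$, and a closed-form velocity removes the gap. On metric-induced paths $\mathrm{softmax}(-\beta|y-x|^\alpha)$ over a grid of $K$ tokens, the gap per token can be kept bounded for all data exactly when $\alpha\in(0,1]\cup\{2\}$. For any other exponent, every velocity loses order $\log K$ on uniform data. Over all metric-induced paths, the worst case is $\Theta(\log^2K)$.

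## 1 Introduction

Shaul et al. (2025) showed that a discrete generative model does not need a noising process. One may write down any conditional probability path and obtain a velocity for it by minimizing a kinetic energy. Their image models use metric-induced paths, with exponent $\alpha=3$ on CIFAR-10 and $\alpha=4$ on ImageNet. They also derive an ELBO that is valid for every path and velocity.

For a diffusion model, the ELBO is exact at the optimum (Casado Noguerales et al., 2026). Nothing guarantees this once path and velocity are decoupled. However, the velocity is now free, and it can be changed without retraining. This suggests a question: *given a path, how tight can a velocity make the ELBO?* Our contributions are as follows.

1. We give an exact formula for the smallest gap over all velocities. It vanishes for all data precisely when earlier tokens on the path can be simulated from later ones.
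2. We prove that kinetic optimal paths have this property for every positive source distribution, and give a tractable velocity with zero gap.
3. We classify the exponents for which metric-induced paths on grids admit a bounded gap. The kinetic optimal velocity never achieves this, and for $\alpha=3,4$ no velocity does.
4. We find the order of the worst gap over all metric-induced paths.

The table gives the gap in nats per token, for worst-case data.

| Path | Kinetic optimal velocity | Best velocity |
|---|---|---|
| Kinetic optimal mixture | $\le\log4$; $1-o(1)$ for a uniform source | $0$ |
| Grid, $\alpha\in(0,1]\cup\{2\}$ | $\Theta(\log K)$ | $O(1)$ |
| Grid, any other $\alpha$ | $\Theta(\log K)$ | $\Theta(\log K)$ |
| Worst metric-induced path | $\Theta(\log^2K)$ | $\Theta(\log^2K)$ |

## 2 Background: Discrete Flow Matching

**Probability paths.** Let $X_1\sim q$ be data in $\mathcal T^D$, where $|\mathcal T|=K\ge2$. The noisy sequence $X_t$ is obtained by drawing each token independently from $p_t(\cdot|X_1^i)$. We write $x$ for a clean token and $y,z$ for noisy ones. We assume that $p_t(z|x)$ is continuous on $[0,1]$ and positive and $C^1$ on $(0,1)$, with $p_0(\cdot|x)=p$ and $p_1(\cdot|x)=\delta_x$.

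**Probability velocities.** A velocity is a family of rates $u_t(y,z|x)\ge0$ from $z$ to $y\ne z$, measurable and locally bounded in $t\in(0,1)$, such that

$$\dot p_t(y|x)=\sum_{z\ne y}\big[u_t(y,z|x)p_t(z|x)-u_t(z,y|x)p_t(y|x)\big].\tag{1}$$

We also let the velocity of token $i$ depend on $i$ and on the other noisy tokens $X_t^{-i}$. This only strengthens our lower bounds. Our explicit velocities are *context-free*: they use no such dependence.

**The ELBO and its gap.** Let $\Phi(a,r)=a\log(a/r)-a+r$. For model rates $u^\theta$, the negative ELBO of Shaul et al. (2025), averaged over the data, is

$$\int_0^1\mathbb E\sum_{i=1}^D\sum_{y\ne X_t^i}\Phi\big(u^i_t(y,X_t^i|X_1^i),\,u_t^{\theta,i}(y,X_t)\big)\,dt.\tag{2}$$

Its minimum $\mathcal L(u,q)$ is attained by the marginal velocity, which averages $u^i_t$ over the posterior of $X_1^i$. This model generates $q$ exactly, so its expected negative log-likelihood is the entropy $H(q)$. We study

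$$G(u,q)=\frac{\mathcal L(u,q)-H(q)}{D},\qquad G^\star(q)=\inf_uG(u,q).\qquad\blacktriangleright\text{ Gap per token}$$

If the rates blow up at an endpoint, (2) is read as a limit over $[s,1-s]$. The boundary terms at the optimum, $I(X_1;X_s)$ and $H(X_1|X_{1-s})$, vanish as $s\to0$.

**Kinetic optimal constructions.** A *mixture path* is $p_t(\cdot|x)=(1-\kappa_t(x))p+\kappa_t(x)\delta_x$, with $\kappa_t(x)$ increasing from $0$ to $1$. Its kinetic optimal velocity $u^{\rm KO}$ jumps to $x$ at rate $\lambda_t(x)=\dot\kappa_t(x)/(1-\kappa_t(x))$. The *kinetic optimal path* has

$$\kappa_t(x)=1-\frac{\sin^2((1-t)\Omega_x)}{\sin^2\Omega_x},\qquad\Omega_x=\arccos\sqrt{p(x)}.\tag{3}$$

A *metric-induced path* and its kinetic optimal velocity are

$$p_t(y|x)\propto e^{-\beta_td(y,x)},\qquad u_t^{\rm KO}(y,z|x)=p_t(y|x)\,\dot\beta_t\,[d(z,x)-d(y,x)]_+.\tag{4}$$

Here $\beta_t$ increases from $0$ to $\infty$, and $d\ge0$ vanishes exactly on the diagonal. No triangle inequality is assumed.

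## 3 ELBO-optimal velocities

### 3.1 The gap is the cost of running backwards

Every velocity has a *reverse velocity*

$$b_t(y,z|x)=u_t(z,y|x)\,p_t(y|x)/p_t(z|x).$$

This satisfies (1) with $-\dot p_t$ in place of $\dot p_t$, and every such $b$ comes from a unique $u$. Unlike a noising process, $b$ may look at the clean token. For a prior $\nu$ on $\mathcal T$, we measure how much it does so by

$$\ell_t(b,\nu)=\min_{r\ge0}\sum_{x,z}\nu(x)p_t(z|x)\sum_{y\ne z}\Phi\big(b(y,z|x),r(y,z)\big).$$

Write $\nu(x|z)\propto\nu(x)p_t(z|x)$ for the posterior, and let $\nu_t^i$ be the law of $X_1^i$ given $X_t^{-i}$.

**Proposition 3.1.** *For every velocity,*

$$G(u,q)=\frac1D\sum_i\int_0^1\mathbb E\,\ell_t(b_t^i,\nu_t^i)\,dt.\tag{5}$$

*Moreover:*

*(a) If $q\ge cq'$ pointwise, then $G(u,q)\ge c\,G(u,q')$.*

*(b) If $u$ is context-free, then for any reference rates $r_t(y,z)$,*

$$G(u,q)\le\sup_\nu\int_0^1\ell_t(b_t,\nu)\,dt\le\max_x\int_0^1\sum_{y\ne z}p_t(z|x)\,\Phi\big(b_t(y,z|x),r_t(y,z)\big)\,dt.$$

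*(c) If $D=1$, then $\ell_t(b_t,q)\ge-\frac d{dt}I(X_1;X_t)$.*

### 3.2 The smallest gap

**Theorem 3.2.** *For every path and every $q$,*

$$G^\star(q)=\frac1D\sum_i\int_0^1\mathbb E\,\Gamma_t(\nu_t^i)\,dt,$$

*where*

$$\begin{aligned}\Gamma_t(\nu)=\max_f\ &-\sum_{x,z}\nu(x)\,\dot p_t(z|x)\,f(z,x)&&\blacktriangleright\text{ Decline of a score}\\ \text{s.t. }&\sum_x\nu(x|z)\,e^{f(y,x)-f(z,x)}\le1\quad\forall y,z.&&\blacktriangleright\text{ No gain from reporting }y\text{ for }z\end{aligned}$$

Think of $f(z,x)$ as the score of a prediction made from $z$. The ELBO pays whenever denoising makes such a prediction worse. For i.i.d. tokens, $\nu_t^i$ is the token marginal, so $G^\star$ does not depend on $D$.

Call a path *degraded* if for all $0<s<t<1$ there is a Markov kernel $R$ with $p_s(\cdot|x)=Rp_t(\cdot|x)$ for every $x$. This is the order of Blackwell (1953).

**Proposition 3.3.** *For $0<s<t<1$,*

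$$\int_s^t\Gamma_{t'}(\nu)\,dt'\ge2\Delta^2,\qquad\Delta=\min_R\sum_x\nu(x)\,\mathrm{TV}\big(p_s(\cdot|x),Rp_t(\cdot|x)\big).\tag{6}$$

*A degraded path has $G^\star(q)=0$ for all $q$. Any other path has $G^\star(q)>0$ for all $q$ of full support.*

The proofs are in Appendix A.

## 4 A tight ELBO for kinetic optimal paths

The mixture-path ELBO of Shaul et al. (2025) uses $u^{\rm KO}$. With a mask source it is the masked diffusion bound, which is tight. With a positive source it is not.

**Proposition 4.1.** *On every mixture path, $G(u^{\rm KO},q)\le\log4$. If $\kappa_t$ does not depend on the token, then $G(u^{\rm KO},q)\le1$. If in addition $p$ and $q$ are uniform, then $G(u^{\rm KO},q)=1-(1+\log K)/K$.*

The last case includes (3) with a uniform source. A perfect model can therefore report almost $e$ times its true perplexity, which can bias comparisons between sources. The bias is removable.

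**Theorem 4.2.** *Let $p$ be positive and let $\kappa_t$ be given by (3). Put $h=\dot\kappa_t/\kappa_t$, $\bar h=\sum_xp(x)h(x)$ and $S=\sum_xp(x)/\kappa_t(x)$. Then*

$$Q_t(y,z)=p(y)\,\frac{1-\kappa_t(z)}{\kappa_t(z)}\Big[\lambda_t(z)-\frac{\bar h-h(y)}S\Big],\qquad y\ne z,\tag{7}$$

*is non-negative. The velocity $u_t(y,z|x)=Q_t(z,y)\,p_t(y|x)/p_t(z|x)$ generates the path, and $G(u,q)=0$ for every $q$.*

This velocity uses the same posterior network. The matrix $p_t(y|x)$ is diagonal plus rank one, so the marginal velocity and the integrand of (2) cost $O(K)$ per position. The proofs are in Appendix B.

## 5 Metric-induced paths

**An obstruction at finite size.** Exact tightness restricts the geometry of the tokens.

**Proposition 5.1.** *Let $d$ be symmetric, and suppose $G^\star(q)=0$ for some $q$ of full support. Then $\sqrt d$ embeds isometrically in Euclidean space. This is impossible for $d=|y-x|^\alpha$ in either of these cases:*

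- *$\alpha>2$, and three tokens are equally spaced on a line;*
- *$\alpha=4$, and there are more than $2^n$ tokens in $\mathbb R^n$.*

The first case covers the CIFAR-10 path of Shaul et al. (2025). The second covers their ImageNet path, where $K=2^{14}$, for any codebook dimension $n\le13$.

**Which exponents allow a bounded gap.** Our main result gives the size of the gap on grids. Pixel values are the case $n=1$.

**Theorem 5.2.** *Let $\mathcal T=\{1,\dots,L\}^n$, so that $K=L^n$, and let $d(y,x)=|y-x|^\alpha$ with the Euclidean norm. There are constants $c,C>0$, depending only on $n$ and $\alpha$, such that the following hold for every $D$.*

*(i) If $\alpha\in(0,1]\cup\{2\}$, there is a context-free velocity with $G(u,q)\le C$ for all $q$.*

*(ii) For every other $\alpha>0$, uniform data has $G^\star(q)\ge c\log K$ for all large $L$.*

*(iii) For every $\alpha>0$ and every $q$, $G(u^{\rm KO},q)\le C\log K$. Uniform data has $G(u^{\rm KO},q)\ge c\log K$ for all large $L$.*

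For $n=1$ and $\alpha=2$, the lower bound in (iii) holds with $c=0.34$. The kinetic optimal bound then overstates the code length of a perfect model by more than a third, while another velocity is off by a constant. By Proposition 3.1(a), the lower bounds extend, with a smaller constant, to quantizations of any fixed density bounded away from zero.

For $\alpha=2$, the velocity in (i) reverses a corrected nearest-neighbour walk. For $\alpha\le1$, it reverses a process with long jumps. For the remaining exponents, wider noise cannot always be obtained by adding independent noise to narrower noise, and (6) charges for this at every scale. See Appendix C.

**The worst case.** Without grid structure, the bound for a perfect model can be far worse than the trivial code length $\log K$.

**Theorem 5.3.** *For every $d$ and $q$, $G(u^{\rm KO},q)\le2\log^2K$. Conversely, for all large $K$ there are a $d$, which is a power of a Euclidean distance, and i.i.d. data with $G^\star(q)\ge c\log^2K$. Here $c>0$ is absolute.*

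The proof is in Appendix D.

## 6 Related Work

**Tightness of diffusion ELBOs.** The optimal negative ELBO equals the entropy for Gaussian diffusion (Kong et al., 2023) and for every discrete noising process (Casado Noguerales et al., 2026). The latter is the closest result to ours. It is the case of Proposition 3.1 in which $b$ ignores $x$, and our proof extends their mutual information calculation. Noising rates are known for mixtures with token-independent schedulers (von Rütte et al., 2025) and for masks with token-dependent ones (Shi et al., 2024). Neither family contains (3) for a general source.

**Choosing a velocity.** In continuous space, Huang et al. (2021) and Albergo et al. (2023) study how likelihood bounds vary with the diffusion coefficient at fixed marginals. For metric-induced paths, Yang et al. (2026) optimize the scheduler and Guo et al. (2026) minimize the number of jumps. Our lower bounds hold for all schedulers and all velocities.

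**Tools.** The quantity $\Delta$ in (6) is an averaged form of the deficiency of Le Cam (1964). The constraint in Theorem 3.2 has the form of the central condition of van Erven et al. (2015). Dytso et al. (2018) determined which one-dimensional generalized Gaussian laws are self-decomposable, and our set of exponents is theirs. Theorem 5.2 shows that this property decides the order of the optimal ELBO gap on finite vocabularies, in every dimension.

## 7 Conclusion

General paths have a cost in likelihood evaluation that no amount of training removes. We have separated the part due to the velocity from the part due to the path. On kinetic optimal paths the velocity accounts for all of it, and on grids with $\alpha\in(0,1]\cup\{2\}$ for all but a constant. For other exponents the path itself forces a growing gap. The constant in Theorem 5.2(ii) is not explicit, and we have not measured these gaps on trained models. Our results concern likelihood bounds and do not address sample quality.

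## References

- Albergo, Boffi, Vanden-Eijnden (2023). Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
- Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- Bondesson (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities.* Springer.
- Bosch, Simon (2016). A proof of Bondesson's conjecture on stable densities. *Ark. Mat.* arXiv:1411.3369.
- Casado Noguerales, Schölkopf, Hofmann, Raoufi (2026). What does a discrete diffusion model learn? arXiv:2607.05381.
- Danzer, Grünbaum (1962). Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*
- Dytso, Bustin, Poor, Shamai (2018). Analytical properties of generalized Gaussian distributions. *J. Stat. Distrib. Appl.*
- van Erven, Grünwald, Mehta, Reid, Williamson (2015). Fast rates in statistical and online learning. *JMLR.*
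- Guo, Zhang, Zhou (2026). The activity geometry of discrete generative sampling. arXiv:2611.32380.
- Huang, Lim, Courville (2021). A variational perspective on diffusion-based generative models and score matching. *NeurIPS.*
- Kong, Brekelmans, Ver Steeg (2023). Information-theoretic diffusion. *ICLR.*
- Le Cam (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.*
- von Rütte et al. (2025). Generalized interpolating discrete diffusion. *ICML.*
- Sato (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge.
- Schoenberg (1938). Metric spaces and positive definite functions. *Trans. AMS.*
- Shaul et al. (2025). Flow matching with general discrete paths: a kinetic-optimal perspective. *ICLR.* arXiv:2412.03487.
- Shi et al. (2024). Simplified and generalized masked diffusion for discrete data. *NeurIPS.*
- Yang et al. (2026). Kinetic-optimal scheduling with moment correction for metric-induced discrete flow matching in zero-shot text-to-speech. arXiv:2605.09386.

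## A The ELBO optimization problem

**Proof of Proposition 3.1.** Let $\mathbf x$ range over the support of $q$, and let $\mathbf y,\mathbf z$ be sequences that differ in one position. Put

$$J=q(\mathbf x)\,p_t(\mathbf z|\mathbf x)\,u_t(\mathbf y,\mathbf z|\mathbf x),\qquad\bar J=\sum_{\mathbf x}J,$$

and let $p_{1|t}$ be the posterior of $X_1$. For a random variable $A\ge0$, the minimum of $\mathbb E\Phi(A,r)$ is attained at $r=\mathbb EA$ and equals $\mathbb E[A\log(A/\mathbb EA)]$. So the minimized integrand of (2), and its analogue for $b$, are

$$F_t=\sum J\log\frac J{\bar J\,p_{1|t}(\mathbf x|\mathbf z)},\qquad B_t=\sum J\log\frac J{\bar J\,p_{1|t}(\mathbf x|\mathbf y)}.$$

By (1),

$$F_t-B_t=\sum_{\mathbf x,\mathbf z}q(\mathbf x)\,\dot p_t(\mathbf z|\mathbf x)\log p_{1|t}(\mathbf x|\mathbf z)=\frac d{dt}I(X_1;X_t).$$

Integrate over $[s,1-s]$ and let $s\to0$. Since $F_t,B_t\ge0$, this gives $D\,G=\int B_t\,dt$. Given $X_t^{-i}$, the pair $(X_1^i,X_t^i)$ has law $\nu_t^i(x)p_t(z|x)$. Hence $B_t=\sum_i\mathbb E\,\ell_t(b_t^i,\nu_t^i)$, which proves (5). Part (c) follows from $F_t\ge0$.

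For (a), $B_t$ is a minimum of linear functions of $q$ with non-negative coefficients. For (b), $\ell_t$ is likewise concave in $\nu$, and $\mathbb E\nu_t^i$ is the $i$-th marginal of $q$. Apply Jensen's inequality, then substitute $r_t$ in the definition of $\ell_t$. ∎

**Proof of Theorem 3.2.** Fix $t$ and $\nu$, and restrict $x$ to the support of $\nu$. In the variables $J(y,z,x)=\nu(x)p_t(z|x)b(y,z|x)$,

$$\ell(J)=\sum_{y\ne z}\bar J(y,z)\,\mathrm{KL}\Big(\frac{J(y,z,\cdot)}{\bar J(y,z)}\,\Big\|\,\nu(\cdot|z)\Big).$$

This function is non-negative, continuous, convex and positively homogeneous on $J\ge0$.

For an array $m$ with $\sum_zm(z,x)=0$ for every $x$, let $V(m)$ be the infimum of $\ell(J)$ over all $J$ with net inflow $m$. One such flux is

$$m_+(y,x)\,m_-(z,x)\big/\textstyle\sum_{y'}m_+(y',x),\qquad\text{with }0/0=0.\tag{8}$$

So $V$ is finite and sublinear, and hence is the maximum of the linear functionals $\langle f,\cdot\rangle$ that it dominates. Domination means that

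$$\sum J(y,z,x)\,[f(y,x)-f(z,x)]\le\ell(J)\quad\text{for all }J\ge0.$$

This condition separates over the pairs $(y,z)$. By the Gibbs variational principle, it is exactly the constraint in the theorem. Taking $m=-\nu\dot p_t$ gives $\inf_b\ell_t(b,\nu)=\Gamma_t(\nu)$, and (5) gives the lower bound on $G^\star$.

For the upper bound, take each non-negative rational array of conditional fluxes and correct its net inflow to $-\dot p_t$ using (8). This yields countably many reverse velocities, continuous in $t$ and dense in the feasible set at each $t$. For each $i$, context and $t$, use the best of the first $N$. On a compact time interval, the integrated cost decreases to the integral of $\Gamma_t$ as $N\to\infty$, by dominated convergence. Choose $N$ separately on the pieces of a locally finite partition of $(0,1)$, with errors of arbitrarily small sum. ∎

**Proof of Proposition 3.3.** Fix $b$, and let $r$ attain $\ell(b,\nu)$ at each time. Start from $p_t(\cdot|x)$ and run backwards to time $s$. The rates $b(\cdot,\cdot|x)$ produce $p_s(\cdot|x)$. The rates $r$ produce $Rp_t(\cdot|x)$, for a kernel $R$ that does not depend on $x$. By Girsanov's formula for jump processes, the relative entropy of the two path laws, averaged over $x\sim\nu$, is $\int_s^t\ell$. Pinsker's and Jensen's inequalities give $\int_s^t\ell\ge2\Delta^2$. The infimum over $b$ gives (6).

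If $G^\star(q)=0$ for a $q$ of full support, the same holds for uniform data by Proposition 3.1(a). Then (6) shows that the path is degraded.

Conversely, let the path be degraded and let $f$ be feasible at time $t$. Jensen's inequality gives $\sum_x\nu(x)p_t(z|x)[f(y,x)-f(z,x)]\le0$. Multiplying by $R(y|z)$ and summing over $y,z$ gives

$$\sum_{x,z}\nu(x)\,[p_s(z|x)-p_t(z|x)]\,f(z,x)\le0.$$

Divide by $t-s$ and let $s\uparrow t$ to get $\Gamma_t(\nu)=0$. ∎

## B Mixture paths

**Proof of Proposition 4.1.** Given $x$, the reverse velocity leaves only the state $x$, with total flux $\dot\kappa_t(x)(1-p(x))$. Hence

$$\ell_t(b,\nu)=\sum_x\nu(x)\,\dot\kappa_t(x)\,(1-p(x))\log\frac1{\nu(x|x)}.$$

We have $1/\nu(x|x)\le1+p(x)/(\nu(x)\kappa_t(x))$. Integrate each term in the variable $\kappa$, then apply Jensen's inequality in $x$. The result is at most $\int_0^1\log(1+1/\kappa)\,d\kappa=\log4$.

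For a common scheduler, use $1/\nu(x|x)\le\bar p_t(x)/(\nu(x)\kappa_t)$, where $\bar p_t$ is the law of the noisy token. This gives $\ell_t\le-\dot\kappa_t\log\kappa_t$, whose integral is $1$. Both upper bounds now follow from Proposition 3.1(b). In the uniform case $\nu(x|x)=\kappa_t+(1-\kappa_t)/K$, so the gap is $-\int_{1/K}^1\log s\,ds$. ∎

**Proof of Theorem 4.2.** Drop the index $t$ from $\kappa$ and $Q$. Put $w(y)=p(y)(\bar h-h(y))/S$, which sums to zero. Completing $Q$ to have zero column sums gives

$$Q(\cdot,z)=h(z)(p-\delta_z)-\big(1/\kappa(z)-1\big)w.$$

Thus $Qp=Sw-(S-1)w=w$, and

$$Qp_t(\cdot|x)=\kappa(x)Q(\cdot,x)+(1-\kappa(x))w=\dot\kappa(x)(p-\delta_x)=-\dot p_t(\cdot|x).$$

If (7) is non-negative, then $Q$ is a reverse velocity that ignores $x$, and (5) gives $G=0$. Since $\bar h-h(y)\le S\max_x\kappa(x)(h(x)-h(y))$, it suffices to show that

$$\kappa(x)\,(h(x)-h(y))\le\lambda(z)\quad\text{for all }x,y,z.$$

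Write $\kappa(x)=\sin(t\Omega_x)\sin((2-t)\Omega_x)/\sin^2\Omega_x$. The function $g_x(s)=1/s-\Omega_x\cot(s\Omega_x)$ is non-negative and increasing on $(0,2)$, and

$$h(x)=\frac1t-\frac1{2-t}+g_x(2-t)-g_x(t).$$

So $h(x)-h(y)\le g_x(2-t)$. Let $\theta=(2-t)\Omega_x\le2\Omega_x\le\pi$. Then $\sin\theta/\theta-\cos\theta\le1-\cos2\Omega_x=2\sin^2\Omega_x$, and so

$$\kappa(x)\,g_x(2-t)=\frac{\Omega_x\sin(t\Omega_x)}{\sin^2\Omega_x}\Big(\frac{\sin\theta}\theta-\cos\theta\Big)\le2\Omega_x\sin(t\Omega_x)\le\pi\sin\frac{\pi t}2.$$

Finally, $\lambda(z)=2\Omega_z\cot((1-t)\Omega_z)$ is decreasing in $\Omega_z$. Hence $\lambda(z)\ge\pi\tan(\pi t/2)\ge\pi\sin(\pi t/2)$. ∎

## C Powers of the Euclidean distance

**Proof of Proposition 5.1.** Let $E_\beta=(e^{-\beta d(x,y)})_{x,y}$. Its determinant is analytic in $\beta$ and tends to $1$, so its zeros are isolated. By Proposition 3.3 the path is degraded, so the rank of $E_\beta$ is non-decreasing. Thus $E_\beta$ is nonsingular for all $\beta>0$. It is symmetric and tends to the identity, so it is positive definite.

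Letting $\beta\to0$ gives $\sum c_xc_yd(x,y)\le0$ whenever $\sum c_x=0$. By Schoenberg (1938), this is equivalent to $\sqrt d$ being Euclidean. In particular $\sqrt d$ satisfies the triangle inequality. In the first case this fails because $2^{\alpha/2}>2$. In the second it says that no three tokens form an angle greater than $\pi/2$, which allows at most $2^n$ points (Danzer and Grünbaum, 1962). ∎

The rest of this appendix proves Theorem 5.2.

**Notation.** Since $\Phi$ is homogeneous, the integrals in Proposition 3.1 are invariant under changes of time. We use the reverse time $\tau=\log\sigma$, where $\sigma=\beta^{-1/\alpha}$. Let $\phi(v)=e^{-|v|^\alpha}$ and $\varphi=\phi/\int\phi$. For a fixed $x$, write $v_y=(y-x)/\sigma$ and $p(y)=\phi(v_y)/Z$. Then

$$\partial_\tau p(y)=\big(\alpha|v_y|^\alpha-n+\eta\big)p(y),\qquad\eta=n-\alpha\,\mathbb E_p|v|^\alpha.\tag{9}$$

For $1\le\sigma\le L$ we have $c\sigma^n\le Z\le C\sigma^n$, so each moment of $|v|$ under $p$ is bounded. The *cost* of $b$ against a reference $r$ means $\sum_{y\ne z}p(z)\Phi(b,r)$, the integrand in Proposition 3.1(b).

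**The bulk limit.** Suppose that $\sigma\to\infty$ and $L/\sigma\to\infty$. Call a token *bulk* if it is farther than $\sqrt{L\sigma}$ from the boundary. All but a vanishing fraction of tokens are bulk. Uniformly over bulk $z$ and bounded $v=(z-x)/\sigma$, we have $\sigma^np(z|x)-\varphi(v)\to0$. Moreover $\sigma^np(z|x)\le C\phi(v)$ for all $x$. So under the uniform prior, the posterior law of $v$ given a bulk $z$ converges weakly to $\varphi$, uniformly in $z$.

### C.1 The kinetic optimal velocity: part (iii)

The reverse velocity is $b(y,z|x)=\alpha\,p(y)\,[|v_y|^\alpha-|v_z|^\alpha]_+$. It vanishes unless $|y-z|\le2|y-x|$. Using $se^{-s}\le e^{-s/2}$, we get $b\le r$, where

$$r(y,z)=\begin{cases}C\max(1,\sigma)^{-n}\exp\big(-\tfrac12\big|\tfrac{y-z}{2\sigma}\big|^\alpha\big),&\sigma\le L,\\ CK^{-1}(L/\sigma)^\alpha,&\sigma>L.\end{cases}$$

Since $\Phi(b,r)\le r$ when $b\le r$, the cost is at most $C\min\{\sigma,1,(L/\sigma)^\alpha\}$. The ranges $\sigma\le1$ and $\sigma\ge L$ therefore contribute $O(1)$, and the rest contributes $O(\log L)$.

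For the lower bound, take the uniform prior and the bulk limit, with $s=(y-z)/\sigma$. Then $\sigma^nb$ tends to

$$B(v,s)=\alpha\,\varphi(v+s)\,[|v+s|^\alpha-|v|^\alpha]_+.$$

The minimizing reference is the posterior mean of $b$. After scaling by $\sigma^n$, it tends to $\bar B(s)=\int\varphi(v)B(v,s)\,dv$ by dominated convergence. Fatou's lemma gives

$$\liminf\ell\ge a:=\iint\varphi(v)\,\Phi\big(B(v,s),\bar B(s)\big)\,dv\,ds.$$

We have $a>0$, because $B(\cdot,s)$ vanishes exactly on a half-space. Hence $G(u^{\rm KO},q)\ge(a-o(1))\log L$.

For $n=1$ and $\alpha=2$, put $m=v+s/2$. The measure $\varphi B=\frac4\pi[sm]_+e^{-2m^2-s^2/2}$ has mass $2/\pi$. Once it is normalized, $2m^2$ and $s^2/2$ are independent standard exponentials. Also $B/\bar B=4\sqrt\pi\,|m|\,e^{-m^2-|ms|+s^2/4}$ on its support. So $a=(\log8\pi-\gamma)/\pi-\frac12>0.34$, where $\gamma$ is Euler's constant. ∎

### C.2 All velocities: part (ii)

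A law is *self-decomposable* if, for every $\lambda>1$, its characteristic function satisfies $\hat\varphi(\lambda\theta)=\hat\varphi(\theta)\hat\mu(\theta)$ for some law $\mu$. We use two facts from Sato (1999). Self-decomposable laws are infinitely divisible (Proposition 15.5). An infinitely divisible $\xi$ with $\mathbb Ee^{k|\xi|\log|\xi|}<\infty$ for all $k>0$ is Gaussian (Theorem 26.1). So for $\alpha>1$ and $\alpha\ne2$, the factorization fails for some $\lambda>1$, which we fix.

We claim that, for the uniform prior, the quantity $\Delta$ of (6) between the scales $\sigma$ and $\lambda\sigma$ is at least some $\Delta_0>0$ whenever $A\le\sigma\le L/A$, for a large constant $A$. If not, there is a bulk limit with kernels $R$ along which $\Delta\to0$. Draw $X$ uniformly, $Y\sim p(\cdot|X)$ at scale $\sigma$, and $Y'\sim R(\cdot|Y)$. Put

$$\xi=(Y-X)/\sigma,\qquad W=(Y'-Y)/\sigma.$$

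The law of $\xi$ tends to $\varphi$, and that of $\xi+W$ tends to its dilation by $\lambda$. So $W$ is tight. Given $Y$, the variables $\xi$ and $W$ are independent, and $Y$ is bulk with probability tending to one. Hence

$$\mathbb Ee^{i\theta\cdot(\xi+W)}=\hat\varphi(\theta)\,\mathbb Ee^{i\theta\cdot W}+o(1).$$

A subsequential limit of $W$ gives the forbidden factorization, which proves the claim.

There are $\log L/\log\lambda-O(1)$ disjoint windows of this kind. By (6), each contributes at least $2\Delta_0^2$ to $G^\star$. ∎

### C.3 Long jumps: part (i) for $\alpha\le1$

We use $u^{\rm KO}$ outside $1\le\sigma\le L$, which costs $O(1)$ by Section C.1. Inside this range, let $\sigma A_1,\dots,\sigma A_{2n}$ be the distances from $x$ to the faces of $[\frac12,L+\frac12]^n$, and put

$$\varepsilon=\sigma^{-\min(\alpha,1)}+\sum_jA_je^{-A_j^\alpha/4}.$$

For each $k>0$, the integral $\int_0^\infty(Ae^{-A^\alpha/4})^k\,dA/A$ is finite. Hence

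$$\int_0^{\log L}\varepsilon^k\,d\tau\le C_k\quad\text{uniformly in }x\text{ and }L.\tag{10}$$

It therefore suffices to achieve cost $O(\sqrt\varepsilon)$ against a reference that does not depend on $x$.

**Lemma C.1.** *For $0<\alpha\le1$ there are $\rho\in(0,\infty)$ and a rotation-invariant probability density $\mu$, with all moments finite and $\mu(v)\ge ce^{-C|v|^2}$, such that*

$$\rho\,(\mu*\phi)(v)=(\rho-n+\alpha|v|^\alpha)\,\phi(v).$$

*Proof.* A function $f$ on $(0,\infty)$ is *hyperbolically completely monotone* (HCM) if $f(ab)f(a/b)$ is completely monotone in $b+1/b$ for each $a>0$. This property is preserved by multiplication by powers and by substitutions $s\mapsto c/s$. The positive stable density $f_{\alpha/2}$, with Laplace transform $e^{-s^{\alpha/2}}$, is HCM for $\alpha\le1$ (Bosch and Simon, 2016).

Since $\phi(v)=\int e^{-s|v|^2}f_{\alpha/2}(s)\,ds$, we have $\hat\varphi(\theta)=\mathbb Ee^{-T|\theta|^2}$, where $1/(4T)$ has density proportional to $s^{-n/2}f_{\alpha/2}(s)$. So $T$ has an HCM density. Such laws are generalized gamma convolutions (Bondesson, 1992, Chapter 5), which means that

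$$\hat\varphi(\theta)=\exp\Big(-a|\theta|^2-\int_{(0,\infty)}\log\big(1+|\theta|^2/s\big)\,U(ds)\Big)$$

for some $a\ge0$ and some measure $U$. If $a>0$ or $U$ had infinite mass, then $\hat\varphi$ would decay faster than every power and $\phi$ would be smooth. But $\phi$ is not differentiable at $0$. So $a=0$ and $\rho=2U((0,\infty))$ is finite, and it is positive because $T>0$. Differentiating,

$$\theta\cdot\nabla\hat\varphi=\rho\,(\hat\mu-1)\,\hat\varphi,\qquad\hat\mu(\theta)=\frac2\rho\int\frac s{s+|\theta|^2}\,U(ds).$$

The left side is the Fourier transform of $(\alpha|v|^\alpha-n)\varphi$, which gives the identity. The law $\mu$ is a mixture of centered Gaussians with positive variances, which gives the lower bound. It has all moments because $\mu*\varphi$ does. ∎

**The reference.** Let $F:\mathbb Z^n\to\mathcal T$ fold each coordinate by reflection at $\frac12$ and $L+\frac12$. With $V\sim\mu$ and $[\cdot]$ denoting rounding, put

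$$M(y,z)=\mathbb P\big(F(z+[\sigma V])=y\big),\qquad r=\rho M.$$

The matrix $M$ is symmetric, because the law of $[\sigma V]$ is invariant under coordinate sign changes. Also $M(y,z)\ge c\sigma^{-n}e^{-C|v_y-v_z|^2}$.

**The defect.** Define

$$m(y)=\rho\,(Mp)(y)-(\rho-n+\alpha|v_y|^\alpha)\,p(y),\qquad\text{so that }\sum_ym(y)=\eta.$$

Folding does not increase the distance to $x$, and $|\cdot|^\alpha$ is subadditive. By the symmetry of $M$,

$$(Mp)(y)=\mathbb E\,p\big(F(y+[\sigma V])\big)\ge Z^{-1}e^{-(\sqrt n/\sigma)^\alpha}(\mu*\phi)(v_y).$$

Lemma C.1 now gives $m(y)\ge-C\sigma^{-\alpha}(1+|v_y|^\alpha)p(y)$. Hence $\sum|m|\le|\eta|+C\sigma^{-\alpha}$.

To bound $\eta$, write $\eta=Z^{-1}\sum_yh(v_y)$ with $h=\mathrm{div}(v\phi)=(n-\alpha|v|^\alpha)\phi$. For $|v'-v|\le\sqrt n$,

$$|h(v')-h(v)|\le C|v'-v|^\alpha(1+|v|^\alpha)\phi(v).$$

So $\sigma^{-n}\sum_yh(v_y)$ is within $C\sigma^{-\alpha}$ of the integral of $h$ over the rescaled box. By the divergence theorem, that integral is $\sum_jA_j\int_{\text{face }j}\phi$, which lies in $[0,C\varepsilon]$. Therefore $\sum|m|\le C\varepsilon$.

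**The velocity.** We correct the defect with the flux formula of Shaul et al. (2025):

$$b=r+w,\qquad w(y,z)=[p(y)m(z)-p(z)m(y)]_+/p(z).$$

The net inflow is $\rho(Mp-p)+\eta p-m$, which equals $\partial_\tau p$ by (9).

We have $\Phi(r+w,r)\le w\log(1+w/r)$. Since $M$ is doubly stochastic, $|m|\le C\sigma^{-n}$, and so $w(y,z)\le C\sigma^{-n}e^{|v_z|^\alpha}$. The lower bound on $M$ then gives $\log(1+w/r)\le C(1+|v_y|^2+|v_z|^2)$. Using $p(z)w(y,z)\le p(y)|m(z)|+p(z)|m(y)|$, the cost is at most

$$C\sum_y|m(y)|(1+|v_y|^2)\le C\Big(\sum_y|m(y)|\Big)^{1/2}\le C\sqrt\varepsilon.$$

The first inequality is Cauchy–Schwarz, since $|v|$ has bounded fourth moment under both $p$ and $Mp$. ∎

### C.4 Short jumps: part (i) for $\alpha=2$

Again we use $u^{\rm KO}$ outside $1\le\sigma\le L$. The path is a product over the $n$ coordinates, and costs add when they jump separately. So we may take $n=1$.

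Let $r(y,z)=\sigma^2/2$ for $|y-z|=1$, and zero otherwise. The required net flux from $k+1$ to $k$, minus the one supplied by $r$, is

$$R_k=\sum_{y\le k}\partial_\tau p(y)-\frac{\sigma^2}2\big(p(k+1)-p(k)\big).$$

Define $b$ by adding to the flux of $r$ a flux $|R_k|$ in the appropriate direction on each edge. Since $\Phi(r+w,r)\le w^2/r$, the cost is at most

$$\sum_k\frac{2R_k^2}{\sigma^2\min\{p(k),p(k+1)\}}.\tag{11}$$

Let $v=(k+\frac12-x)/\sigma$ and $g=e^{-3v^2/4}$. We claim that $|R_k|\le C\varepsilon g$. By reflection we may assume $k<x$, so that $-A\le v<0$ with $A=(x-\frac12)/\sigma$. Put $\psi(s)=se^{-s^2}$. By (9), $\partial_\tau p(y)=-\psi'(v_y)/Z+\eta p(y)$. Comparing a sum with its integral,

$$\Big|\frac1\sigma\sum_{y\le k}\psi'(v_y)-\psi(v)-\psi(A)\Big|\le\frac1\sigma\int_{-\infty}^v|\psi''|\le C\varepsilon g.$$

The same comparison over all $y$ gives $|\eta|\le C\varepsilon$. Also $\psi(A)\le\varepsilon g$ and $\sum_{y\le k}p(y)\le Cg$. Hence

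$$\sum_{y\le k}\partial_\tau p(y)=-\frac\sigma Z\psi(v)+O(\varepsilon g).$$

Since $\phi'=-2\psi$, Taylor's theorem gives the same expansion for $\frac{\sigma^2}2(p(k+1)-p(k))$. This proves the claim.

So (11) is at most $C\varepsilon^2\sigma^{-1}\sum_ke^{-3v^2/2+(|v|+1/2)^2}\le C\varepsilon^2$, and (10) completes the proof. ∎

## D General metric-induced paths

**Proof of Theorem 5.3, upper bound.** By Proposition 3.1(b), it suffices to treat one token with prior $\nu$. Use $\beta$ as time. The total reverse rate out of $z$ is

$$\omega(z|x)=\sum_yp(y|x)\,[d(y,x)-d(z,x)]_+.$$

The minimizing reference satisfies $r(y,z)\ge\nu(x|z)\,b(y,z|x)$, and $\nu(x|z)\ge\nu(x)p(z|x)$. Hence

$$\ell\le\sum_{x,z}\nu(x)\,p(z|x)\,\omega(z|x)\Big[\log\frac1{\nu(x)}+\log\frac1{p(z|x)}\Big].$$

As $d(z,x)$ grows, $\omega(z|x)$ decreases and $\log(1/p(z|x))$ increases. Put $\Lambda_x=\sum_zp(z|x)\omega(z|x)$. Chebyshev's association inequality gives

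$$\ell\le\sum_x\nu(x)\,\Lambda_x\Big[\log\frac1{\nu(x)}+\log K\Big].$$

Now $\int\Lambda_x\,d\beta$ is the expected number of jumps of the conditional process (4). Rank the tokens by increasing $d(\cdot,x)$. A jump from rank $k$ lands on the ranks $1,\dots,k-1$ with non-increasing probabilities. The harmonic numbers $h_k$, with $h_0=0$, satisfy $\frac1k\sum_{j=0}^{k-1}h_j=h_k-1$. So each jump lowers $h_{\text{rank}-1}$ by at least $1$ in expectation. The process starts from the uniform law, which gives $\int\Lambda_x\,d\beta\le h_K-1\le\log K$. Thus $\int\ell\,d\beta\le(H(\nu)+\log K)\log K\le2\log^2K$.

**Lower bound.** Let $m$ be the largest odd integer with $4^{2m+1}\le K$, and let $\nu$ be uniform on $4^m$ data tokens. Give each data token disjoint shells $1,\dots,m$ of non-data tokens, where shell $k$ has $4^k$ elements. Even shells are shared by all data tokens, and odd shells are private. This uses at most $4^{2m+1}$ tokens.

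Set $d=N^k$ between a data token and the members of its $k$-th shell, and $d=N^{m+1}$ for all other distinct pairs. At $\beta=N^{-k-1/2}$ and as $N\to\infty$, the law $p(\cdot|x)$ tends to the uniform law on $x$ and its first $k$ shells. Shell $k$ carries more than $\frac34$ of this law.

A private token reveals $x$, and a shared token reveals nothing. So for large $N$, the mutual information exceeds $\frac34m\log4$ for odd $k$ and is below $\frac14m\log4$ for even $k\ge2$. As $\beta$ grows, it therefore falls by more than $\frac12m\log4$ on each of $(m-1)/2$ disjoint intervals. Proposition 3.1(c) and $\ell\ge0$ give

$$G^\star\ge\tfrac14\,m(m-1)\log4\ge c\log^2K.$$

By Theorem 3.2, this holds for i.i.d. tokens and every $D$.

Finally, $d^{1/\alpha}$ tends to the distance matrix of a regular simplex as $\alpha\to\infty$. Small symmetric perturbations of those distances are Euclidean, so $d$ is a power of a Euclidean distance. ∎
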